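\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\newcommand{\avec}{{\bf a}}
\newcommand{\bvec}{{\bf b}}
\newcommand{\pvec}{{\bf p}}
\newcommand{\rvec}{{\bf r}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\evec}{{\bf e}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Best-Case Numbers of Observation Nodes in Linear Threshold, ReLU, and Generic ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how few nodes can suffice to observe a recurrent neural network with $n$ nodes, each depending on exactly $K$ state variables. For ReLU networks with initial states in $\mathbb R^n$, Sun, Ching, and Akutsu proved that $n/2$ observation nodes are necessary and that this bound is attained when $n=2K$. We show that $\lceil n/2\rceil$ is attained for all $1\le K\le n$, using only the outputs at times $0,1,2$. We then prove that, for every zero pattern and almost all weights, the lower bound rises to
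\[
\mu(n,K)=\max\left\{\left\lceil\frac{2K-1}{3K-1}\,n\right\rceil,\ \left\lceil\frac{n+K-1}{2}\right\rceil\right\}.
\]
For all $1\le K\le n$, this value is attained on an open set of parameters with a suitable zero pattern. It is therefore the exact best-case requirement when observability must survive small changes of the nonzero weights and the biases. For binary linear threshold networks, we construct a network observable from one node for all $n\ge K\ge3$, which removes the earlier divisibility, coprimality, and parity conditions. Finally, random ReLU networks with $K\ge4$ and symmetric continuous weights need all $n$ nodes with probability tending to one.
\end{abstract}

\section{Introduction}
A dynamical system is observable if its outputs determine its initial state \cite{Kalman}. In a network the outputs are the states of selected nodes, called observation nodes, and one would like to select as few as possible. A basic question about a class of networks is how small this number can be, given the number $n$ of nodes and the indegree $K$.

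Sun, Ching, and Akutsu studied this question for Boolean networks \cite{SunBN} and then for recurrent networks with linear threshold ($K$-LT) and ReLU ($K$-ReLU) functions \cite{SunRNN}. For ReLU networks on $\mathbb R^n$ they proved the lower bound $n/2$. They attained $\lceil n/2\rceil$ when $n=2K$, with a horizon of order $\log K$, and for certain sizes when $K\le2$. For $K$-LT networks they showed that one node can suffice when $K\ge4$ and $n=hK$ with $h$ odd and coprime to $K$, building on \cite{Guo}. For arbitrary $n$ their best-case upper bound is $\lceil n/K\rceil$. The related paper \cite{SunLeaky} treats Leaky-ReLU networks, whose activation function loses no information.

The ReLU problem is close to the injectivity problem for a single layer. Puthawala et al.\ \cite{Puthawala} showed that an injective ReLU layer with $d$ inputs needs $2d$ units, and that a layer with exactly $2d$ units consists of pairs of oppositely directed rows. Gaussian layers need more units \cite{Maillard,Xie}. A classical lemma of Gale \cite{Gale} gives $2k+p-1$ vectors in $\mathbb R^p$ with at least $k$ in every open half-space through the origin, and this is the relevant count for dense rows in general position. Our problem differs in two respects. The rows are sparse, so they need not be in general position however the weights are chosen. Moreover, only some of the units are measured.

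Opposite rows are an exact coincidence among the weights. As in structural control theory \cite{Lin}, it is natural to fix the zero pattern and ask what can be achieved without such coincidences. We answer this for all $n$ and $K$. The contributions are as follows.
\begin{itemize}
\item[(i)] For all $n\ge K\ge3$, some $K$-LT network is observable from a single node (Theorem~\ref{thm:lt}). By \cite{SunBN}, this is impossible for $K=2$ and $n>3$.
\item[(ii)] For all $1\le K\le n$, some $K$-ReLU network on $\mathbb R^n$ is observable from $\lceil n/2\rceil$ nodes with horizon $2$ (Theorem~\ref{thm:half}). This horizon is the shortest possible unless $n\in\{1,3\}$.
\item[(iii)] Our main result concerns generic weights. Every $K$-ReLU network on $\mathbb R^n$ with generic weights needs at least
\begin{equation}\label{eq:mu}
\mu(n,K):=\max\left\{\left\lceil\frac{2K-1}{3K-1}\,n\right\rceil,\ \left\lceil\frac{n+K-1}{2}\right\rceil\right\}
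\end{equation}
observation nodes (Theorem~\ref{thm:lower}). For all $1\le K\le n$, some network attains this number with horizon $2$ and continues to do so under small perturbations (Theorem~\ref{thm:robust}). For large $n$, the observed fraction is thus $\frac12,\frac35,\frac58,\frac7{11},\ldots$ for $K=1,2,3,4,\ldots$. When $n=2K$, the number $K$ from \cite{SunRNN} becomes $\lfloor3K/2\rfloor$.
\end{itemize}

Section~\ref{sec:pf} gives the definitions. Sections~\ref{sec:lt} and~\ref{sec:relu} treat threshold and ReLU networks and can be read independently. Section~\ref{sec:random} considers random networks, and Section~\ref{sec:concl} concludes. Table~\ref{tab:not} lists the notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab:not}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\\hline
$\iv{a}{b}$ & The integers $i$ with $a\le i\le b$ (empty if $a>b$)\\
$[z]_+$ & $\max(z,0)$, applied to vectors componentwise\\
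$[P]$ & $1$ if the statement $P$ holds and $0$ otherwise\\
$\overline{x}$ & The complement of a binary variable or vector\\
$\mathbf 1$ & The all-ones vector\\
$\Gamma(S)$ & The columns in which some row of the set $S$ is nonzero\\\hline
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:pf}
We use the models of \cite{SunRNN}. For $i\in\iv1n$, the update rules are
\begin{align*}
\textbf{Linear threshold:}\quad &x_i(t+1)=[\avec_i\cdot\xvec(t)\ge\theta_i], &&\xvec(0)\in\{0,1\}^n,\\
\textbf{ReLU:}\quad &x_i(t+1)=[\avec_i\cdot\xvec(t)+b_i]_+, &&\xvec(0)\in\mathbb R^n.
\end{align*}
The network is $K$-LT or $K$-ReLU if every update function has exactly $K$ relevant variables. In the ReLU case, this means that the weight matrix $A$, with rows $\avec_i$, has exactly $K$ nonzero entries in each row. All ReLU networks below have initial states in $\mathbb R^n$; these are the general ReLU networks of \cite{SunRNN}.

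For a set $O$ of $m$ nodes, the output is $\yvec(t)=(x_i(t))_{i\in O}$. The network is \emph{observable from $O$ with horizon $N$} if $\yvec(0),\ldots,\yvec(N)$ determine $\xvec(0)$. For a network $\Sigma$, let $m^\star(\Sigma)$ be the least $m$ for which this holds for some $O$ and $N$. We write $H$ for the complement of $O$ and put $d=|H|=n-m$.

Two further notions are needed for ReLU networks.
\begin{description}
\item[Generic weights.] A square matrix is \emph{matchable} if some term in the permutation expansion of its determinant is nonzero. The matrix $A$ is \emph{generic} if all its matchable square submatrices are nonsingular.
\item[Robust observability.] A network is \emph{robustly observable} from $O$ (with horizon $N$) if every network with the same zero pattern of $A$ and sufficiently close weights and biases is observable from $O$ (with horizon $N$).
\end{description}

\begin{remark}\label{rem:generic}
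For a fixed zero pattern, the nongeneric matrices lie in the zero sets of finitely many nonzero polynomials. Hence almost all weights are generic. Generic matrices are in particular dense, so a lower bound for generic networks is also a lower bound for robust observability.
\end{remark}

\section{Recurrent Neural Networks with Linear Threshold Functions}\label{sec:lt}
We start with the case $n=K=3$:
\begin{align*}
x_1(t+1)&=[x_1(t)+x_2(t)-x_3(t)\ge2],\\
x_2(t+1)&=[2x_1(t)-x_2(t)+x_3(t)\ge2],\\
x_3(t+1)&=[-x_1(t)+2x_2(t)+x_3(t)\ge2].
\end{align*}
With $y=x_3$, the eight initial states give distinct outputs:
\begin{center}\small
\begin{tabular}{c|cccccccc}
$\xvec(0)$&000&001&010&011&100&101&110&111\\\hline
$\xvec(1)$&000&000&001&001&010&010&100&011\\
$y(0),\ldots,y(3)$&0000&1000&0100&1100&0010&1010&0001&1110
\end{tabular}
\end{center}
Here every trajectory reaches zero, and $\xvec(t)$ is determined by $\xvec(t+1)$ and $y(t)$. The trajectory can therefore be reconstructed backward in time. Both properties can be arranged in general.

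\begin{theorem}\label{thm:lt}
For all $n\ge K\ge3$, there is a $K$-LT network that is observable from one node with horizon $n+\lfloor n/K\rfloor+1$.
\end{theorem}
\begin{proof}
Write $n=hK+r$ with $0\le r\le K-1$, and put $s=K-1+r$. Call the nodes $\iv1s$ the head, and divide $\iv{s+1}{n-1}$ into $h-1$ consecutive blocks of $K$ nodes. Node $n$ is observed. The network has the form
\[
x_{i+1}(t+1)=g_i(\xvec(t)),\qquad i\in\iv0{n-1}.
\]

\textbf{Step 1: the update functions.}
If $r\ge1$, choose a surjection $\pi:\iv1{K-1}\to\iv Ks$ with $\pi(1)=s$. If $r=0$, let $\pi(i)=n$ for all $i$. Put $w=x_{\pi(1)}$ and $\chi=x_1\land\cdots\land x_{K-1}$, and define
\begin{align*}
g_0&=\begin{cases}\chi\land\overline w,&r\le1,\\ x_1\land\cdots\land x_{K-2}\land(x_{K-1}\lor w),&r\ge2,\end{cases}\\
g_i&=x_i\land\Big(x_{\pi(i)}\lor\bigvee_{j\in\iv1{K-1}\setminus\{i\}}\overline{x_j}\Big),\qquad i\in\iv1{K-1},\\
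g_i&=x_i\land(\overline{x_1}\lor\cdots\lor\overline{x_{K-1}}),\qquad i\in\iv Ks.
\end{align*}
Each function is built by attaching literals of $K$ distinct variables one at a time with $\land$ or $\lor$. It therefore has exactly $K$ relevant variables. It is a threshold function, since each new literal can be given a weight larger than the sum of the absolute values of the earlier ones. Note that
\begin{equation}\label{eq:head}
\begin{aligned}
\chi=0&\ \Longrightarrow\ g_i=x_i\quad(i\in\iv1s),\\
\chi=1&\ \Longrightarrow\ g_i=x_{\pi(i)}\quad(i\in\iv1{K-1}),\qquad g_i=0\quad(i\in\iv Ks).
\end{aligned}
\end{equation}

Let $\sigma$ be the permutation of $\{0,1\}^K$ that exchanges $\evec=(1,0,\ldots,0)$ with $\overline{\evec}$ and fixes all other vectors. This is the map in \cite[Proposition 3]{SunRNN} without its cyclic shift. For a block $\zvec=(x_a,\ldots,x_{a+K-1})$, set $(g_a,\ldots,g_{a+K-1})=\sigma(\zvec)$. In terms of the literals $l_1=z_1$ and $l_j=\overline{z_j}$ for $j\ge2$, the map $\sigma$ sends $l_i$ to
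\[
\Big[(K-2)l_i-\sum_{j\ne i}l_j\ge0\Big].
\]
For $K\ge3$ this function depends on all $K$ literals. Complements of threshold functions are threshold functions, so the network is $K$-LT.

\textbf{Step 2: $\xvec(t+1)$ determines $x_1(t),\ldots,x_{n-1}(t)$.}
The blocks are determined because $\sigma$ is a bijection. By \eqref{eq:head} and the choice of $\pi$, the head is determined once $\chi$ is known.

Let $r\le1$, so that $x_{\pi(i)}=w$ for all $i$. Then $\chi=1$ if and only if $g_0=1$ or $g_1=\cdots=g_{K-1}=1$.

Let $r\ge2$. Then $\chi=1$ if and only if $g_0=1$ and $g_s=0$. Indeed, $\chi=1$ gives these two values, while $\chi=0$ and $g_s=0$ give $w=x_s=0$ and hence $g_0=\chi=0$.

\textbf{Step 3: the head becomes zero.}
Write $g_i(t)$, $\chi(t)$, and $w(t)$ for the values at $\xvec(t)$. We claim that $g_0(t)=0$ for some $t\le3$. Suppose that $g_0(t)=1$ for all $t\in\iv03$.

If $r\le1$, then $\chi(0)=1$ and $w(0)=0$. Hence $x_2(1)=0$ and $g_0(1)=0$, a contradiction.

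If $r\ge2$, then $\chi(t_0)=1$ for some $t_0\le1$, because $\chi(0)=0$ and $g_0(0)=1$ imply $\chi(1)=1$. Whenever $\chi(t)=1$, we have $w(t+1)=g_{s-1}(t)=0$, since $s-1\ge K$, and so $\chi(t+1)=g_0(t+1)$. Thus $\chi(t_0+1)=\chi(t_0+2)=1$. But $x_2(t_0+2)=g_1(t_0+1)=w(t_0+1)=0$, a contradiction.

Since $x_1=0$ forces $g_0=0$, the claim gives $x_1(t)=0$ for all $t\ge4$. By \eqref{eq:head}, $x_i(t)=0$ for $i\in\iv1{s+1}$ and $t\ge i+3$.

\textbf{Step 4: the blocks become zero.}
Suppose that the first node of a block $\zvec$ is zero for all $t\ge T$. Then $\zvec(t)\ne\evec$ at these times. If $\zvec(t)=\overline{\evec}$, then $\zvec(t+1)=(0,1,0,\ldots,0)$, which differs from $\overline{\evec}$ because $K\ge3$. Otherwise $z_2(t+1)=0$, and again $\zvec(t+1)\ne\overline{\evec}$. So $\sigma$ fixes $\zvec(t)$ for all $t\ge T+1$, and from then on the block acts as a shift register. Each block thus delays the advancing zeros by at most one step, and
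\[
x_i(t)=0\qquad\text{for } i\in\iv1n,\quad t\ge i+3+(h-1).
\]

In particular, $\xvec(N)=(0,\ldots,0,y(N))$ for $N=n+h+1$. Step 2 and the outputs now determine $\xvec(N-1),\ldots,\xvec(0)$ in turn.
\end{proof}

\begin{remark}
For $K=1$, a cyclic shift is observable from one node. For $K=2$, every update is an AND or OR of two literals, so at least $0.188n$ nodes are needed and one node never suffices for $n>3$ \cite[Theorem 1, Proposition 3]{SunBN}. Hence the best case equals one for every $n\ge K$ exactly when $K\ne2$.
\end{remark}

\section{Recurrent Neural Networks with ReLU Functions}\label{sec:relu}
We give two constructions and then prove the lower bound.

\subsection{Networks with Exactly Tuned Weights}
Consider $x_1(t+1)=[-x_1(t)]_+$ and $x_2(t+1)=[x_1(t)]_+$ with $y=x_2$. Since $x_1(1)\ge0$, the second step passes this value to the output unchanged, and $x_1(0)=y(1)-y(2)$. The next lemma generalizes this example. Its condition (a) is a version of the directed spanning set condition of \cite{Puthawala}, and the midpoint argument is a standard one for ReLU layers.

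\begin{lemma}\label{lem:two}
A ReLU network with nonnegative biases is observable from $O$ with horizon $2$ if both of the following hold.
\begin{itemize}
\item[(a)] For every $\xvec\in\mathbb R^n$, the rows $\avec_i$ with $\avec_i\cdot\xvec\ge0$ have rank $d$ on the columns $H$.
\item[(b)] The entrywise nonnegative rows $\avec_i$ with $i\in O$ have rank $d$ on the columns $H$.
\end{itemize}
\end{lemma}
\begin{proof}
Let the trajectories $\xvec(t)$ and $\xvec'(t)$ have equal outputs for $t\le2$. The difference $\Delta(t)=\xvec(t)-\xvec'(t)$ is then supported on $H$ at these times.

Both states are nonnegative at time $1$. For a row as in (b), the ReLU therefore acts as the identity in the next step, and $\avec_i\cdot\Delta(1)=x_i(2)-x_i'(2)=0$. By (b), $\Delta(1)=\mathbf 0$.

Put $u_i=\avec_i\cdot\xvec(0)+b_i$ and $u_i'=\avec_i\cdot\xvec'(0)+b_i$, so that $[u_i]_+=[u_i']_+$ for all $i$. Let $\zvec=(\xvec(0)+\xvec'(0))/2$. If $\avec_i\cdot\zvec\ge0$, then $u_i+u_i'\ge0$. Hence $u_i$ and $u_i'$ are either positive and equal or both zero, and $\avec_i\cdot\Delta(0)=0$. Condition (a) at $\zvec$ gives $\Delta(0)=\mathbf 0$.
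\end{proof}

\begin{theorem}\label{thm:half}
For all $1\le K\le n$, there is a $K$-ReLU network that is observable from $\lceil n/2\rceil$ nodes with horizon $2$. Hence the least value of $m^\star$ over $K$-ReLU networks with $n$ nodes is $\lceil n/2\rceil$.
\end{theorem}
\begin{proof}
Let $d=\lfloor n/2\rfloor$ and $H=\iv1d$. For $i\in H$, let $\pvec_i\in\mathbb R^n$ have the entry $K$ in position $i$, the entry $1$ in any $K-1$ other positions, and zeros elsewhere. On the columns $H$ these vectors form a strictly diagonally dominant matrix, which is nonsingular. Take zero biases and set $\avec_i=-\pvec_i$ and $\avec_{d+i}=\pvec_i$. If $n$ is odd, let $\avec_n$ be any row with $K$ nonzero entries.

For each $\xvec$ and $i$, one of $\pm\pvec_i\cdot\xvec$ is nonnegative, which gives (a). The rows $\avec_{d+i}$ give (b). The matching lower bound is \cite[Theorem 3]{SunRNN}; it is also the case $F=\emptyset$ of \eqref{eq:iso} below.
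\end{proof}

\subsection{Robustly Observable Networks}
For $K\ge2$, a small perturbation destroys the opposite pairs used above. The following network with $K=2$, $n=5$, and $O=\{3,4,5\}$ has no such pairs:
\begin{align*}
x_1(t+1)&=[1-x_1(t)-x_2(t)]_+,& x_4(t+1)&=[1+x_1(t)+2x_2(t)]_+,\\
x_2(t+1)&=[1-x_1(t)-3x_2(t)]_+,& x_5(t+1)&=[1+x_1(t)+4x_2(t)]_+,\\
x_3(t+1)&=[1-x_1(t)-5x_2(t)]_+.
\end{align*}
The sequence $x_1+jx_2$, $j\in\iv15$, changes sign at most once. Hence at least two of the five numbers $(-1)^j(x_1+jx_2)$ are nonnegative, and Lemma~\ref{lem:two} applies with $3=\mu(5,2)$ observation nodes.

The alternating signs come from the usual proof of Gale's lemma \cite{Gale,Matousek}. To reach $\mu(n,K)$ for every $n$, we need a version in which the rows have overlapping supports of size $K$.

Call a nonnegative matrix \emph{admissible} if all its matchable square submatrices have positive determinant. The model for this property is the B-spline collocation matrix \cite{deBoor}. Admissibility is preserved by small perturbations that keep the zero pattern, and all minors of an admissible matrix are nonnegative. We use Schoenberg's variation diminishing theorem \cite{Schoenberg}, \cite[Chapter 3]{Pinkus}: \emph{if all minors of $G$ are nonnegative, then $G\xvec$ has at most as many sign changes as $\xvec$, zero entries being ignored.}

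\begin{lemma}\label{lem:adm}
Let $1\le s_1\le\cdots\le s_\ell\le p-K+1$ be integers. There is an admissible $\ell\times p$ matrix $G$ whose $i$-th row has support $\iv{s_i}{s_i+K-1}$.
\end{lemma}
\begin{proof}
Let $M=2\cdot p!$, and put $G_{ij}=M^{ij}$ on the prescribed support. Suppose that $i<i'$, $j<j'$, and $G_{ij'}G_{i'j}>0$. Then
\[
s_i\le s_{i'}\le j<j'\le s_i+K-1\le s_{i'}+K-1,
\]
so $G_{ij}G_{i'j'}>0$. By removing inversions in this way, we see that a matchable submatrix has a positive diagonal. By the strict rearrangement inequality, every other term of its determinant has absolute value at most $1/M$ times the diagonal term. There are fewer than $p!$ such terms, so the determinant is positive.
\end{proof}

\begin{lemma}\label{lem:block}
Let $1\le k\le2K-1$, $p=\max(k,K)$, and $\ell=2k+p-1$. There is an $\ell\times p$ matrix $R$ with exactly $K$ nonzero entries in each row such that $R$, and every sufficiently close matrix with the same zero pattern, has the following properties.
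\begin{itemize}
\item[(i)] Each row $\rvec_i$ is entrywise nonnegative or entrywise nonpositive.
\item[(ii)] For every $\xvec\in\mathbb R^p$, the rows with $\rvec_i\cdot\xvec\ge0$ have rank $k$ on the first $k$ columns.
\end{itemize}
\end{lemma}
\begin{proof}
Let $R_{ij}=(-1)^iG_{ij}$, where $G$ is given by Lemma~\ref{lem:adm} for the sequence $(s_i)$ specified below. Property (i) is immediate. We use only the zero pattern and admissibility of $G$, so the proof also covers small perturbations.

Fix $\xvec$, and call row $i$ good if $\rvec_i\cdot\xvec\ge0$. Consider $L$ consecutive rows supported in a set of $c$ columns, and suppose that $a$ of them are good. At least $L-1-2a$ pairs of adjacent rows contain no good row. In each such pair, the two entries of $G\xvec$ are nonzero and have opposite signs. The variation diminishing theorem for this $L\times c$ submatrix gives $L-1-2a\le c-1$. Hence, for every integer $j$,
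\begin{equation}\label{eq:count}
L\ge2j+c-1\quad\Longrightarrow\quad a\ge j.
\end{equation}
In particular, the whole matrix has at least $k$ good rows.

\textbf{Case 1: $k\le K$.} Take all $s_i=1$. All square submatrices of $G$ are then nonsingular, and (ii) follows.

\textbf{Case 2: $K<k\le2K-1$.} Here $p=k$. Put $q=k-K+1$, so that $2\le q\le K$. Let the sequence $(s_i)$ take the value $1$ exactly $K+1$ times, each value in $\iv2{q-1}$ three times, and the value $q$ exactly $2K+1$ times. Its length is $3K+3q-4=3k-1=\ell$.

Let $j\in\iv1{q-1}$. There are $3j+K-2$ rows with $s_i\le j$, and they are supported in $j+K-1$ columns. There are $3j+2K-2$ rows with $s_i\ge q+1-j$, and they too are supported in $j+K-1$ columns. By \eqref{eq:count}, each of these two sets contains at least $j$ good rows.

Since $2(q-1)<k$, we can choose good rows $i_1<\cdots<i_k$ that include the first $q-1$ and the last $q-1$ good rows. We check that column $j$ belongs to the support of row $i_j$ for every $j\in\iv1k$.
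\begin{itemize}
\item If $j<q$, the first count gives $s_{i_j}\le j$. Also $j\le K\le s_{i_j}+K-1$.
\item If $q\le j\le K$, column $j$ belongs to the support of every row.
\item If $j>K$, then $i_j$ is the $(k+1-j)$-th good row from the end, and $k+1-j\le q-1$. The second count gives $s_{i_j}\ge q+1-(k+1-j)=j-K+1$. Also $s_{i_j}\le q<j$.
\end{itemize}
The submatrix of $G$ on the chosen rows is therefore matchable, and so it is nonsingular. This proves (ii).
\end{proof}

\begin{theorem}\label{thm:robust}
For all $1\le K\le n$, there is a $K$-ReLU network that is robustly observable from $\mu(n,K)$ nodes with horizon $2$.
\end{theorem}
\begin{proof}
Let $d=n-\mu(n,K)\ge0$ and $H=\iv1d$. The case $d=0$ is trivial. By \eqref{eq:mu},
\[
(3K-1)d\le Kn\qquad\text{and}\qquad 2d+K-1\le n.
\]
If $1\le d<K$, place the matrix of Lemma~\ref{lem:block} with $k=d$ on the columns $\iv1K$. It has $2d+K-1\le n$ rows.

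If $d\ge K$, divide $H$ into $\lfloor d/K\rfloor$ intervals with lengths in $\iv K{2K-1}$. On each interval, of length $k$ say, place the $(3k-1)\times k$ matrix of Lemma~\ref{lem:block}. The total number of rows is
\[
3d-\lfloor d/K\rfloor=\lceil(3K-1)d/K\rceil\le n.
\]

In both cases, extend the rows by zeros to length $n$, and add nonnegative rows with $K$ nonzero entries until there are $n$ rows. This collection satisfies condition (a) of Lemma~\ref{lem:two}, however the rows are assigned to nodes.

Condition (a) at $\xvec=-\mathbf 1$ shows that at least $d$ rows are nonpositive. Assign $d$ of them to the nodes in $H$, assign all other rows to the nodes in $O$, and set every bias to $1$. Condition (a) at $\xvec=\mathbf 1$ shows that the nonnegative rows have rank $d$ on $H$. All these rows belong to observation nodes, so (b) holds.

Small perturbations with the same zero pattern preserve condition (a), the signs of the rows, and the positivity of the biases. They therefore preserve (b) as well, and Lemma~\ref{lem:two} applies to every such perturbation.
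\end{proof}

\subsection{Networks with Generic Weights}
The bound $n/2$ is proved in \cite{SunRNN} by comparing two opposite directions, in one of which at most half of the units are active. We refine this argument by first switching off a large set of units, and then halving only the remaining ones.

Call a set $F$ of rows of a matrix \emph{isolated} if these rows are linearly independent and no other nonzero row lies in their span.

\begin{lemma}\label{lem:fiber}
Let $W\in\mathbb R^{\ell\times n}$ have an isolated set $F$ of rows, and let $\bvec\in\mathbb R^\ell$. Then $\xvec\mapsto[W\xvec+\bvec]_+$ is constant on a nonempty relatively open subset of an affine subspace of dimension at least $n-(\ell-|F|)/2$.
\end{lemma}
\begin{proof}
Let $V$ be the common kernel of the rows $\wvec_i$ with $i\in F$, and let $J$ index the nonzero rows outside $F$. No row in $J$ vanishes on all of $V$. A real vector space is not a finite union of proper subspaces, so some $\vvec\in V$ satisfies $\wvec_i\cdot\vvec\ne0$ for all $i\in J$. After replacing $\vvec$ by $-\vvec$ if necessary, the set $I=\{i\in J:\wvec_i\cdot\vvec>0\}$ has at most $(\ell-|F|)/2$ elements.

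By independence, there is $\uvec$ with $\wvec_i\cdot\uvec+b_i=-1$ for all $i\in F$. For large $\lambda$, the point $\xvec^\star=\uvec+\lambda\vvec$ satisfies
\[
\wvec_i\cdot\xvec^\star+b_i<0\qquad\text{for all } i\in F\cup(J\setminus I).
\]
These components of the map vanish near $\xvec^\star$. All other components are constant on the affine subspace $\{\xvec:\wvec_i\cdot(\xvec-\xvec^\star)=0\text{ for } i\in I\}$, whose dimension is at least $n-|I|$.
\end{proof}

The next lemma finds large isolated sets. The set built in its second part is a hyperforest in the sense of Lorea \cite{Lorea}.

\begin{lemma}\label{lem:iso}
Let $A\in\mathbb R^{n\times n}$ be generic of rank $\rho$, with at least $K\ge1$ nonzero entries in each row. Then $A$ has an isolated set of $K-1$ rows, and an isolated set of at least $(1-1/K)\rho$ rows.
\end{lemma}
\begin{proof}
By genericity and Hall's marriage theorem, a set $S$ of rows is independent if and only if
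\begin{equation}\label{eq:hall}
|\Gamma(T)|\ge|T|\qquad\text{for all }T\subseteq S.
\end{equation}
Any $K$ rows satisfy this condition, so any $K-1$ rows form an isolated set.

Let $B$ be a set of $\rho$ independent rows. Call a nonempty set $T\subseteq B$ tight if $|\Gamma(T)|=|T|$. A tight set has at least $K$ elements. If two tight sets $T$ and $T'$ intersect, then \eqref{eq:hall} gives
\begin{align*}
|T\cap T'|\le|\Gamma(T\cap T')|&\le|\Gamma(T)|+|\Gamma(T')|-|\Gamma(T\cup T')|\\
&\le|T|+|T'|-|T\cup T'|=|T\cap T'|,
\end{align*}
so $T\cap T'$ is tight. The inclusion-minimal tight sets are therefore disjoint, and there are at most $\rho/K$ of them.

Obtain $F$ from $B$ by deleting one row of each minimal tight set. Then $|F|\ge\rho-\rho/K$, and $F$ contains no tight set. Thus $|\Gamma(T)|\ge|T|+1$ for every nonempty $T\subseteq F$. It follows that $F\cup\{i\}$ satisfies \eqref{eq:hall} for every row $i\notin F$. Hence $F$ is isolated.
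\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le K\le n$, and let $\Sigma$ be a ReLU network with arbitrary biases whose weight matrix is generic and has at least $K$ nonzero entries in each row. Then $m^\star(\Sigma)\ge\mu(n,K)$.

Consequently, $\mu(n,K)$ is the least value of $m^\star$ over generic $K$-ReLU networks with $n$ nodes. It is also the least number of nodes from which a $K$-ReLU network with $n$ nodes can be robustly observable.
\end{theorem}
\begin{proof}
Suppose that $m$ observation nodes suffice. Two initial states with the same successor have the same outputs for all $t\ge1$. Hence $\xvec(0)\mapsto\yvec(0)\in\mathbb R^m$ is injective on every set on which $\xvec(1)$ is constant. If such a set is nonempty and relatively open in an affine subspace, that subspace has dimension at most $m$.

Applied to $\ker A$, this gives $\rho\ge n-m$, where $\rho=\rank A$. Applied to the set in Lemma~\ref{lem:fiber}, it gives
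\begin{equation}\label{eq:iso}
2m\ge n+|F|\qquad\text{for every isolated set }F.
\end{equation}
Neither inequality uses genericity. The two sets in Lemma~\ref{lem:iso} now yield
\[
2m\ge n+K-1\qquad\text{and}\qquad 2m\ge n+\Big(1-\frac1K\Big)(n-m).
\]
The second inequality is equivalent to $(3K-1)m\ge(2K-1)n$, so $m\ge\mu(n,K)$. The last two assertions follow from Theorem~\ref{thm:robust} and Remark~\ref{rem:generic}.
\end{proof}

\begin{remark}
The lower bound remains valid if the observed coordinates are replaced by any continuous output map $\mathbb R^n\to\mathbb R^m$. Indeed, by invariance of domain, a nonempty open subset of $\mathbb R^k$ has no continuous injection into $\mathbb R^m$ when $k>m$.
\end{remark}

\begin{remark}
Since $(3K-1)^2\ge4K(2K-1)$, we have $\mu(2K,K)=\lfloor3K/2\rfloor$. Thus, for $K\ge2$, every $K$-ReLU network with $n=2K$ that is observable from $K$ nodes loses this property under almost every perturbation of its nonzero weights.
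\end{remark}

\begin{remark}
Suppose that a ReLU network is observable from $m$ nodes with horizon $1$. Then $\yvec(0)$ is injective on every set on which $\yvec(1)$ is constant. Lemma~\ref{lem:fiber}, applied to the $m$ observed rows with $F=\emptyset$, gives $m\ge n-m/2$, that is, $m\ge2n/3$. Hence the horizon in Theorem~\ref{thm:half} cannot be shortened when $n=2$ or $n\ge4$.
\end{remark}

\section{Results for Random Networks}\label{sec:random}
In the experiments of \cite{SunRNN} on random networks with $K=5,6,7$, every tested set of fewer than $n/2$ nodes failed. For large networks in a natural random model, a much stronger statement holds. The proof uses sign symmetry in the manner of Wendel \cite{Wendel}.

\begin{proposition}
Let $4\le K\le n$. Choose the supports of the rows of $A$ independently and uniformly among the $K$-subsets of $\iv1n$. Choose the nonzero weights independently from a density symmetric about zero. As $n\to\infty$, with probability tending to one uniformly in $K$, we have $m^\star=n$ for every bias vector.
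\end{proposition}
\begin{proof}
If all entries of $A\vvec$ are negative for some $\vvec$, then a neighborhood of a large multiple of $\vvec$ is mapped to zero, and $m^\star=n$. Otherwise, Gordan's theorem gives a nontrivial linear dependence among the rows with nonnegative coefficients. Such a dependence with minimal support $S$ makes $S$ a minimal dependent set.

The matrix is almost surely generic, so \eqref{eq:hall} shows that a minimal dependent set of $j$ rows is supported within some set of $j$ columns. For $j$ given rows and $j$ given columns, this containment has probability at most $(j/n)^{Kj}\le(j/n)^{4j}$. Changing the signs of rows preserves the distribution and the minimal dependent sets. The dependence on such a set is unique up to scale, so its coefficients have a common sign with conditional probability $2^{1-j}$. The failure probability is therefore at most
\[
\sum_{j=1}^n\binom nj^2\Big(\frac jn\Big)^{4j}2^{1-j}.
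\]
Put $\alpha=j/n$ and $u=\sqrt{1-\alpha}$. The inequalities $\binom nj\le\alpha^{-j}(1-\alpha)^{-(n-j)}$ and $-\ln(1-\alpha)\le\alpha/u$ give $\binom nj\le(e^u/\alpha)^j$, which also holds for $j=n$. Hence the $j$-th term is at most $2(\alpha^2e^{2u}/2)^j$, and this tends to zero for each fixed $j$. Since $\alpha\le e^{-u^2}$, the term is also at most $2(\sqrt e/2)^j$, which is summable. By dominated convergence, the sum tends to zero.
\end{proof}

\section{Conclusion}\label{sec:concl}
For $K$-LT networks with $n\ge K\ge3$, the best-case number of observation nodes is one. For $K$-ReLU networks on $\mathbb R^n$ with $1\le K\le n$, it is $\lceil n/2\rceil$ when the weights can be tuned exactly, and $\mu(n,K)$ when they are generic or subject to small perturbations. Both ReLU values are attained with horizon $2$. The indegree thus has no effect on the best case with exact weights, whereas it fixes the proportion of nodes that must be observed with generic weights.

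The weights in Lemma~\ref{lem:adm} span a very wide range, and we have not estimated the size of the perturbations that the construction tolerates. The best-case number of observation nodes for a prescribed relative error in the weights remains to be determined.

\end{document}
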